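# Slow Delivery: Lower Bounds for Gathering a Particle Swarm under Uniform Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a model of targeted drug delivery in which every command moves all unblocked particles of a polyomino one step in the same direction. Becker et al. gather all particles of a hole-free polyomino with diameter $D$ and $k$ convex corners using $O(kD)$ commands. Their argument gives $(\kappa+1)D$, where $\kappa$ counts the corners of the rarest of the four orientations. Their only lower bound is about $\frac32 D$.

We construct tree-shaped polyominoes, for every $\kappa\ge 3$ and arbitrarily large $D$, that need $\Omega(\kappa D)$ commands. The same family gives the lower bounds $\Omega(\sqrt k\,D)$ and $\Omega(D^{3/2})$. If every cell starts with one particle, collecting an $\varepsilon$-fraction of them takes $\Theta(\varepsilon\kappa D)$ commands in this family whenever $\varepsilon\kappa\ge4$. In three dimensions, $\Omega(kD)$ commands can be necessary in polycubes homeomorphic to a ball. Finally, we show that $\sqrt k$ is the correct factor, up to $O(\sqrt{\log k})$, for a planar class that contains our examples. It consists of the trees without four-way junctions whose bends, junctions and dead ends are at least four steps apart, and whose paths have a bounded number of turns.

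## 1 Introduction

Drug-carrying particles that are small enough to travel through blood vessels cannot carry their own motors. They can be steered from outside, for instance by a magnetic field, but then they all receive the same command. Only the walls of the vessels make them behave differently. Collecting such a swarm in one place is always possible, and the main concern is how long it takes.

For hole-free grid environments, Becker et al. [1] first push the particles into corners and then merge them one pair at a time. This looks wasteful, since a command aimed at one pair moves all other particles too. They also suggest that collecting only part of the swarm may be much faster, and that their bounds should carry over to three dimensions. We examine how much room for improvement there is.

**Worst-Case Gathering Time**
*Given:* A class of environments, and bounds on their diameter and number of convex corners.
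*Task:* Determine how many commands are needed, in the worst case, to collect all particles or a prescribed fraction of them.

### 1.1 Related work.

Mahadev et al. [2] showed that $O(n^3)$ commands gather all particles in a polyomino with $n$ cells. Becker et al. [1] proved the bounds $O(kD)$ without holes and $O(kD^2)$ with holes. They also constructed polyominoes in which two particles need $\frac32D-O(\sqrt D)$ commands. We know of no stronger lower bound in the literature on this model. Fekete et al. [3] proved a lower bound that is quadratic in the number of corners for the different *full tilt* model, in which particles slide until they hit a wall.

Gathering from all cells is the same as localizing a robot without sensors. Localization *with* sensors was studied by Dudek, Romanik and Whitesides [4] and by Kleinberg [5]. For geometric trees of bounded degree with $n$ vertices, the optimal competitive ratio is $\Theta(\sqrt n)$ [5, 6]. The lower bounds in this line of work use congruent regions that differ only in remote places, and our constructions adapt that device. We must additionally control the diameter, the convex corners and the distribution of the swarm.

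The upper bound of [6] relies on observations made by the robot, which are unavailable here. Our upper bound uses random priorities, as in min-wise hashing [7], and ideas from the theory of coalescing random walks [8, 9]. Our walks are not independent, because they are driven by the same commands.

### 1.2 Preliminaries.

A *polyomino* $P$ is a finite, edge-connected set of cells of $\mathbb Z^2$. All other cells are *blocked*. A command $u$, $d$, $l$ or $r$ moves every particle one cell up, down, left or right, unless that cell is blocked. Particles in the same cell are *merged* and stay together. A command sequence is *gathering* if it merges all particles. We write $g(P)$ for the length of a shortest gathering sequence when every cell is initially occupied.

Distances are measured inside $P$, and $D$ is the diameter. We call $P$ *simple* if it has no holes, and *tree-shaped* if its adjacency graph is a tree. Tree-shaped polyominoes are simple in the sense of [1].

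A *northwest corner* is a cell whose left and upper neighbors are blocked. The other three types are analogous. Let $k$ be the total number of these *convex corners*, where a cell counts once for each of its types. Let $\kappa\le k/4$ be the number of corners of the rarest type.

We use two results from [1, Section 3].

- **(B1)** In a simple polyomino, any two particles can be merged by at most $D$ commands.
- **(B2)** In any polyomino, $\langle l,u\rangle^D$ moves every particle to a northwest corner. The symmetric statements hold for the other types.

Thus, in a simple polyomino, $m$ particles can be gathered by $(m-1)D$ commands, and $g(P)\le(\kappa+1)D$.

A *segment* is a maximal horizontal or vertical run of at least two cells. The *link diameter* $\lambda$ of a tree-shaped polyomino is one more than the largest number of turns on a path. A cell is *straight* if it has exactly two neighbors in $P$ and they are opposite. Otherwise it is *special*. A **spacious tree** is a tree-shaped polyomino in which no cell has four neighbors and any two special cells are at distance at least $4$.

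### 1.3 Our Contribution.

- For large $m$ and $\kappa$, and $D$ much larger than their squares, the bounds $(m-1)D$ and $(\kappa+1)D$ are optimal up to a factor of $2+o(1)$. This holds even for spacious trees of link diameter $7$. The same trees give $\Omega(\sqrt k\,D)$ and $\Omega(D^{3/2})$ (Theorem 2 and Corollary 3).
- In the worst case, collecting only a fraction of the swarm saves only a proportional amount of time. This remains true for a target region of diameter $D/5$ (Corollary 4).
- Polycubes homeomorphic to a ball can need $\Omega(kD)$ commands, and tree-shaped polycubes can need $\Omega(D^2)$ (Theorem 5).
- Every spacious tree satisfies $g(P)=O(\lambda^{5/2}\sqrt{k\log k}\,D)$ (Theorem 9). For bounded $\lambda$, this beats the bound $O(kD)$ and matches our lower bound up to a factor $O(\sqrt{\log k})$.

We do not determine the dependence on $k$ for all simple polyominoes. There, the exponent remains between $1/2$ and $1$.

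## 2 Lower bounds for tree-shaped polyominoes

Particles in congruent regions move in lockstep until they reach a place where the regions differ. If these places are far apart, the particles can only be released one at a time. The following lemma holds in any dimension.

**Lemma 1.** *Let $U$ be a connected set of cells, and let $Z_0,\dots,Z_{m-1}\subseteq U$ have pairwise distance at least $\delta>0$ in $U$. Suppose that $P$ contains disjoint translates $U_i=U+o_i$, and that every cell of $U_i$ with a neighbor in $P\setminus U_i$ belongs to $Z_i+o_i$. Fix $a\in U$, and place a particle $\pi_i$ at $a+o_i$ for each $i$.*

*Then, during any $t$ commands, all but at most $1+t/\delta$ of the particles $\pi_i$ stay in their sets $(U\setminus Z_i)+o_i$.*

*Proof.* Apply the same commands to an auxiliary particle $\pi$ that starts at $a$ in the environment $U$.

Suppose that $\pi$ is at a cell $x\notin Z_i$ and that $\pi_i$ is at $x+o_i$. All free neighbors of $x+o_i$ lie in $U_i$, so the next command moves $\pi_i$ exactly if it moves $\pi$. By induction, $\pi_i$ copies the motion of $\pi$ until $\pi$ first visits $Z_i$.

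It takes $\pi$ at least $\delta$ commands to get from one set $Z_i$ to another. Hence it visits at most $1+t/\delta$ of them. ∎

**Theorem 2.** *For every $m\ge2$ and every even $L\ge8m^2$, there is a spacious tree $P_{m,L}$ with*
$$\lambda=7,\qquad \kappa=m,\qquad k=2m^2+2,\qquad D=4L+4m^2+8m-8\le5L$$
*and with the following properties.*

1. *There is a configuration of $m$ particles for which every gathering sequence has length at least $2(m-2)L$.*
2. *Start with one particle in every cell. After any $t$ commands, every set of cells with pairwise distances at most $L$ holds at most a fraction $(3+t/L)/m$ of the particles.*

*Proof.* Let $U$ be the comb with *spine* $\{(x,0):0\le x\le4(m-1)\}$ and *teeth* $\{(4j,-y):1\le y\le L\}$ for $0\le j<m$. The polyomino $P_{m,L}$ consists of

- the combs $U_i=U+(4mi,0)$ for $0\le i<m$,
- the *connectors* $(4(m+1)i,\,-L-1)$ for $0\le i<m$, and
- the *hub* $\{(x,-L-2):0\le x\le4(m^2-1)\}$.

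Thus comb $i$ is attached to the hub only at the tip of its tooth $i$; see Figure 1.

```
#########   #########   #########     spines
#   #   #   #   #   #   #   #   #
#   #   #   #   #   #   #   #   #     teeth
#   #   #   #   #   #   #   #   #
#               #               #     connectors
#################################     hub
```
*Figure 1: The construction for $m=3$, with shortened teeth.*

This is a spacious tree. A path uses at most three segments in each of two combs, plus the hub. Every cell is within distance $2L+4(m-1)+2$ of the hub, which has length $4(m^2-1)$. The path from the last tip of $U_0$ to the first tip of $U_{m-1}$ attains these bounds, which gives $\lambda$ and $D$.

The northwest corners are the left ends of the $m$ spines. The southwest corners are the $m(m-1)$ unattached tips and the left end of the hub. The eastern corners are symmetric. This gives $\kappa$ and $k$.

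For the first property, apply Lemma 1 with $Z_i=\{(4i,-L)\}$ and $\delta=2L$. Particles that stay in their own combs occupy distinct cells. After $t$ commands, at most $2+t/(2L)$ of the $m$ particles therefore share a cell. Gathering requires $t\ge2(m-2)L$.

For the second property, apply Lemma 1 with $Z_i=\{(4i,-y):L/2\le y\le L\}$ and $\delta=L$. Every cell of $(U\setminus Z_i)+o_i$ has distance more than $L/2$ from the connector of $U_i$. Such cells in different combs are therefore more than $L$ apart. So, for each $a\in U$, the given set holds at most $2+t/L$ of the $m$ particles that started at the copies of $a$.

The hub and the connectors have $4m^2+m-3\le|U|$ cells. Hence the set holds at most $|U|(3+t/L)$ particles, out of at least $m|U|$. ∎

For fixed $m$ we have $D=(4+o(1))L$ as $L\to\infty$. Alternatively, the choice $L=8m^2$ gives $D=\Theta(m^2)$.

**Corollary 3.** *Among spacious trees of link diameter $7$, the following hold.*

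1. *For fixed $m\ge3$ and $D\to\infty$, gathering $m$ particles can require $(\frac12-o(1))(m-2)D$ commands. Likewise, $g(P)$ can be at least $(\frac12-o(1))(\kappa-2)D$ for fixed $\kappa\ge3$.*
2. *For infinitely many $k$, and for each of them arbitrarily large $D$, there are trees with $g(P)=\Omega(\sqrt k\,D)$.*
3. *There is an infinite family with $g(P)=\Omega(D^{3/2})$.*

The second property of Theorem 2 determines the worst-case trade-off between time and delivered amount.

**Corollary 4.** *Let $0<\varepsilon\le1$. In every simple polyomino, $(\lceil\varepsilon\kappa\rceil+1)D$ commands merge an $\varepsilon$-fraction of the particles.*

*If $P_{m,L}$ starts with one particle per cell, then at least $(\varepsilon\kappa-3)D/5$ commands are needed even to bring an $\varepsilon$-fraction into a region of diameter $D/5$. For $\varepsilon\kappa\ge4$, both bounds are $\Theta(\varepsilon\kappa D)$.*

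*Proof.* By (B2), after $2D$ commands the particles occupy at most $\kappa$ cells. The $\lceil\varepsilon\kappa\rceil$ most populated of these cells hold at least an $\varepsilon$-fraction, and we merge them using (B1). The lower bound follows from Theorem 2 and $L\ge D/5$. ∎

## 3 Lower bounds for polycubes

In three dimensions there are six commands. Following the suggestion in [1], a *convex corner* is a cell together with one of eight sign vectors, such that the three neighbors in the indicated directions are blocked.

In the plane, every unattached tooth costs two convex corners. In space, we can replace the teeth by parallel walls that end in common side plates. The additional walls then cost no convex corners.

**Theorem 5.**

1. *For every $m\ge2$ and $L\ge m^2$, there is a polycube $P$ homeomorphic to a ball with $k=8m+4$ and $2L\le D\le10L$, such that $g(P)\ge(k-20)D/40$.*
2. *There is an infinite family of tree-shaped polycubes with $g(P)=\Omega(D^2)$.*

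*Proof.* For the first statement, start with the box
$$\{0,\dots,2m-2\}\times\{-L,\dots,L\}\times\{0,\dots,L\}.$$
Obtain $U$ by deleting all cells with $x$ odd, $|y|<L$ and $z>0$. This cuts $m-1$ disjoint slots into the top of the box.

Let $Z_i=\{(2i,0,L)\}$. A path in $U$ between two of these cells contains a cell with odd $x$. That cell has $|y|=L$ or $z=0$, so it is at distance at least $L$ from both ends of the path. We may therefore take $\delta=2L$.

Let $P$ consist of the copies $U+(2mi,0,0)$ and the connectors $(2(m+1)i,0,L+1)$ for $0\le i<m$, together with the hub $\{(x,0,L+2):0\le x\le2(m^2-1)\}$. As unions of closed cubes, the copies, the connectors and the hub are balls. They are glued along unit squares in the pattern of a tree, so $P$ is a ball.

A cell of $U$ has a blocked neighbor in the $y$-direction only if $|y|=L$. The two layers with $|y|=L$ are full rectangles. Hence the only convex corners of $U$ are the eight corners of the box. The connectors have none, and each end of the hub has two. Thus $k=8m+4$.

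Every cell reaches the hub within $3L+2m$ steps, going through the layer $z=0$ if necessary. Hence $2L\le D\le6L+4m+2m^2\le10L$. As in Theorem 2, Lemma 1 gives
$$g(P)\ge2(m-2)L\ge(k-20)D/40.$$

For the second statement, let $U$ be the comb from Theorem 2 with $L=m$, placed in the plane $z=0$. Take the copies $U+(0,0,2i)$ and the connectors $(4i,-m-1,2i)$ for $0\le i<m$. Join the connectors by a path in the plane $y=-m-2$ that alternates four steps in the $x$-direction with two steps in the $z$-direction. The result is tree-shaped and has $D=\Theta(m)$. Lemma 1, applied to the tips, gives $g(P)\ge2(m-2)m$. ∎

So if the bound $O(kD)$ extends to polycubes homeomorphic to a ball, it is optimal there.

## 4 Algorithmic approaches

We now show that the factor $\sqrt k$ in Corollary 3 is almost optimal for spacious trees of bounded link diameter. The idea is to let all particles perform random walks on the segments. Many pairs then merge at the same time.

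Let $P$ be a spacious tree. We may assume that it has at least two segments, since otherwise $D$ commands suffice. A *gate* is a cell that lies on both a horizontal and a vertical segment. The segments and gates are the nodes and edges of a tree $G$. Every edge of $G$ joins a horizontal to a vertical segment, and every path in $G$ has at most $\lambda$ nodes.

Suppose that $P$ has $b$ bends and $e$ dead ends. Then it has $e-2$ cells with three neighbors, and $k=b+2e$. So $G$ has $b+e-1\le k$ nodes, and in particular $\lambda\le k$.

### 4.1 Moving all particles to random neighboring segments

For edge weights $w$ on $G$, let $w(v)$ be the total weight of the edges at $v$.

**Lemma 6.** *There are weights $w:E(G)\to[1,2]$ and a random sequence of $O(\lambda D\log k)$ commands, called a* horizontal round, *with the following property. For every horizontal segment $v$, the round moves all particles on $v$ to one common cell of a neighboring segment. This segment is $v'$ with probability $w(vv')/w(v)$. There is an analogous* vertical round *with the same weights.*

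*Proof.* Number the cells of a horizontal segment $0,\dots,\ell$ from the left. Give a gate of this segment the label *left* if it is cell $0$, the label *right* if it is cell $\ell$, and otherwise its number. Distinct gates of one segment have distinct labels, all taken from $\{\text{left},1,\dots,D,\text{right}\}$.

A round consists of $B$ *passes*, and every label is assigned to exactly one pass. A pass is the sequence
$$\langle l\rangle^D,\ F_{\text{left}},\ r,\ \langle r,l,W_1,r\rangle,\ \dots,\ \langle r,l,W_D,r\rangle,\ F_{\text{right}}.$$
Here $W_x$ is $W=\langle d,u,u,d\rangle$ if label $x$ is assigned to this pass, and is empty otherwise. Similarly, $F_{\text{left}}$ and $F_{\text{right}}$ are $F=\langle d,d,u\rangle$ if their labels are assigned to this pass, and are empty otherwise. A pass has at most $8D+7$ commands.

**Claim.** *A particle on a horizontal segment $v$ ends on the vertical segment through the first gate of $v$, where gates are ordered by their pass and then from left to right.*

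While the particle remains on $v$, it is at cell $0$ when $F_{\text{left}}$ begins and at cell $\ell$ when $F_{\text{right}}$ begins. When $W_x$ begins, it is at cell $\min(x,\ell-1)$. Cell $\ell-1$ is straight, because cell $\ell$ is special. Vertical commands have no effect at cells that are not gates. Hence the particle stays on $v$ until it receives $W$ or $F$ at the first gate.

Measure heights relative to this gate. In each direction in which the vertical segment leaves the gate, it continues for at least four cells, and the first three of them are straight. If the gate has no lower neighbor, both $W$ and $F$ take the particle to height $1$. Otherwise they take it to height $-1$. For $W$, this uses that an interior gate has only one vertical neighbor.

From then on, the particle behaves as follows.

- At the heights $1,-1,-2,-3$, horizontal commands have no effect, and $W$ returns the particle to the same height.
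- At height $1$, the sequence $F$ also returns it to the same height, since the gate has no lower neighbor.
- At the heights $-1$ and $-2$, the sequence $F$ lowers it by one.

Since $F$ occurs only twice in a round, the particle stays on the vertical segment. This proves the claim. The initial $\langle l\rangle^D$ ensures that all particles on $v$ end in the same cell.

We now assign the labels to passes at random. Put $\eta=1/(8\lambda)$ and $\theta_i=(1+\eta)^{i-B}$, where $B$ is the least integer for which $\theta_1\le\eta/k$. Then $B=O(\lambda\log k)$. Each label independently draws a uniform value $\xi\in[0,1]$ and is assigned to the first pass $i$ with $\xi\le\theta_i$.

Consider a segment with $q\le k$ gates, and fix one gate with value $\xi$. This gate comes first if $\xi>\theta_1$ and all other values exceed $(1+\eta)\xi$. Conversely, if it comes first, then $\xi\le\theta_1$ or all other values exceed $\xi/(1+\eta)$. Integrating over $\xi$ shows that its probability $p$ of coming first satisfies
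$$\frac{1-2\eta}{q}\le\frac1{(1+\eta)q}-\theta_1\le p\le\frac{1+\eta}{q}+\theta_1\le\frac{1+2\eta}{q}.$$
Thus the probabilities of two gates of one segment differ by a factor of at most $1+2/(3\lambda)$. Vertical rounds are obtained by exchanging the coordinate axes.

Since $G$ is a tree, we can choose edge weights that are proportional to these probabilities at every node. Scale them so that the smallest weight is $1$. Any two edges lie on a common path with at most $\lambda$ nodes, so every weight is at most $(1+2/(3\lambda))^\lambda<2$. ∎

### 4.2 Reducing the number of particles in parallel

Consider $m$ particles on horizontal segments, where $160\le m\le k$. Apply independent horizontal and vertical rounds alternately. Every particle then performs the random walk on $G$ with weights $w$.

The walks are correlated, and we use only two facts about their joint behavior. First, all particles are always on segments of the same orientation, so no two are on adjacent nodes. Second, if two particles *meet* on a node, the next round merges them.

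Root $G$ arbitrarily, let $G_x$ be the subtree rooted at $x$, and put
$$s=160\lambda k/m.$$
Call $x$ *heavy* if it is the root or if $|G_x|>s$. The subtrees at any one depth are disjoint, so the number $h$ of heavy nodes satisfies
$$h\le1+\lambda k/s\le m/80.\tag{1}$$

A *branch* of a heavy node $v$ is a subtree $G_x$ whose root $x$ is a non-heavy child of $v$. For a node $y$ in such a branch, let $H(y)$ be the expected number of rounds needed to reach $v$. Put $H(v)=0$.

Conditioning on the first step and using induction gives the standard formula for the expected time from a node $x$ to its parent $x'$:
$$\frac{1}{w(xx')}\sum_{y\in G_x}w(y)\ \le\ \frac{4|G_x|}{w(xx')}.\tag{2}$$
In particular, $H(y)\le4\lambda s$ for all $y$.

**Lemma 7.** *Two particles in the same branch meet within $\lceil16\lambda^2s\rceil$ rounds with probability at least $1/(4\lambda)$.*

*Proof.* Let $v$ be the heavy node of the branch. Stop when the particles meet or one of them reaches $v$. Let $M$ be the sum of $1/w(c)$ over all edges $c$ that lie on the paths of both particles to $v$. Initially $M\ge1/2$. We always have $0\le M\le\lambda$, and $M=0$ once a particle is on $v$.

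**Claim.** *Until we stop, $M$ is a martingale.*

The particles are on distinct, non-adjacent nodes, so no edge is incident to both. The change of $M$ in one round is therefore the sum of the changes that each particle would cause by moving alone. In particular, its expectation does not depend on how the two moves are correlated.

Consider a particle on a node $y$. If the other particle is not in $G_y$, the move does not change $M$. Otherwise, let $c$ be the edge from $y$ to its parent, and let $c'$ be the edge from $y$ towards the other particle. Then $M$ decreases by $1/w(c)$ with probability $w(c)/w(y)$, and it increases by $1/w(c')$ with probability $w(c')/w(y)$. The expected change is zero, which proves the claim.

By optional stopping, we stop at a meeting with probability at least $1/(2\lambda)$. The expected stopping time is at most $4\lambda s$. By Markov's inequality, it exceeds $16\lambda^2s$ with probability at most $1/(4\lambda)$. ∎

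It remains to show that many disjoint pairs come to share a branch or a heavy node.

**Lemma 8.** *Some sequence of $O(\lambda^3k/m)$ rounds merges at least $m/(32\lambda)$ disjoint pairs of the $m$ particles.*

*Proof.* For the analysis, call all particles *active* at first. Apply the following rules, in this order, at the start and after every round.

1. An active particle that has just moved from one heavy node to another becomes *lost*.
2. While two active particles are on the same heavy node or in the same branch, they become a *pair*.

Lost and paired particles are no longer active. So before each round, every heavy node and every branch holds at most one active particle.

The *region* of a heavy node $v$ consists of $v$ and its branches. Active particles never leave their region. Let $n_v$ be the number of nodes of the region, $m_v$ its initial number of particles, and $b_v$ the number of heavy neighbors of $v$.

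Fix $v$ with $m_v\ge4$. Let $\tau$ be the first time at which fewer than $m_v/2$ particles of its region are active. Before time $\tau$, at least $m_v/2-1\ge m_v/4$ branches of $v$ hold an active particle. Call a round *critical* if it starts before time $\tau$ with an active particle on $v$, and let $C$ be the number of critical rounds.

**Claim.** *We have $\mathbb E[C]\le2w(v)$, and the expected number of particles of the region that are lost by time $\tau$ is at most $4b_v$.*

At the start of a critical round, no particle is adjacent to $v$, so none can leave a branch of $v$. With probability at least $m_v/(4w(v))$, the particle on $v$ enters a branch with an active particle, and a pair is formed. The region yields at most $m_v/2$ pairs. Hence $\mathbb E[C]\cdot m_v/(4w(v))\le m_v/2$.

Up to time $\tau$, losses occur only in critical rounds, each time with probability at most $2b_v/w(v)$. This proves the claim.

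Next we bound $\tau$. Let $\Psi$ be the sum of $H$ over the positions of the active particles of the region. Initially $\Psi\le4\lambda sm_v$. In each round before $\tau$, the contributions to $\Psi$ change as follows.

- Each of the at least $m_v/4$ active particles in branches lowers $\Psi$ by $1$ in expectation.
- By (2), an active particle on $v$ raises $\Psi$ by at most $4n_v/w(v)$ in expectation.
- Deactivating particles does not raise $\Psi$.

Since $\Psi\ge0$, summing over the rounds gives
$$\frac{m_v}{4}\,\mathbb E[\tau]\ \le\ 4\lambda sm_v+\frac{4n_v}{w(v)}\,\mathbb E[C]\ \le\ 4\lambda sm_v+8n_v.$$

Put $t=\lceil72\lambda s\rceil$. At time $\tau$, more than $m_v/2$ particles of the region are lost or paired. Moreover, $\Pr[\tau>t]\le\mathbb E[\tau]/t$. So the expected number of its particles that are paired by time $t$ is at least
$$\frac{m_v}{2}-\frac{8\lambda sm_v+16n_v}{t}-4b_v-2.$$
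The last term makes this bound valid for $m_v<4$ as well.

Now sum over all heavy nodes. We have $\sum m_v=m$, $\sum b_v\le2h$, and $16\sum n_v\le16k\le\lambda sm$. By (1), the expected number of paired particles at time $t$ is at least
$$\frac m2-\frac{9\lambda sm}{t}-10h\ \ge\ \frac m4.$$

Thus at least $m/8$ disjoint pairs are formed in expectation. When a pair is formed, its particles either have met or lie in the same branch. Later rounds are independent of the past, so Lemma 7 applies from that moment on. After $t+\lceil16\lambda^2s\rceil+1=O(\lambda^3k/m)$ rounds, the expected number of merged pairs is at least $m/(32\lambda)$. Some outcome attains this expectation. ∎

### 4.3 An upper bound on the length of gathering sequences

**Theorem 9.** *Every spacious tree $P$ with $k$ convex corners, diameter $D$ and link diameter $\lambda$ satisfies*
$$g(P)=O\big(\lambda^{5/2}\sqrt{k\log k}\;D\big).$$

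*Proof.* By (B2), $2D$ commands leave at most $k$ occupied cells. From now on, count merged particles as one. Put
$$m^*=320\,\lambda^{5/2}\sqrt{k\log_2k}.$$

Suppose that $m>m^*$ particles remain. At least half of them lie on segments of a common orientation, which by symmetry we may take to be horizontal. Apply Lemma 8 to these particles. It uses $O(\lambda^3k/m)$ rounds and leaves at most $(1-\frac1{64\lambda})m$ particles in total.

Repeat this while $m>m^*$. The values of $m$ decrease geometrically, so their reciprocals sum to at most $64\lambda/m^*$. We therefore use $O(\lambda^4k/m^*)$ rounds. By Lemma 6, these contain $O(\lambda^5kD\log k/m^*)$ commands.

Finally, (B1) gathers the remaining particles with at most $m^*D$ commands. Both contributions have the claimed order. ∎

Combining this with Theorem 2 gives the following.

**Corollary 10.** *Fix $\lambda_0\ge7$. Every spacious tree of link diameter at most $\lambda_0$ can be gathered by $O(\sqrt{k\log k}\,D)$ commands. For infinitely many $k$, and for each of them arbitrarily large $D$, some of these trees require $\Omega(\sqrt k\,D)$ commands.*

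## 5 Conclusions

When $D$ is large compared with $\kappa^2$, pushing particles into corners and merging them in pairs is optimal up to a constant factor in terms of $\kappa$, the parameter that this method actually uses. The same holds when only a fraction of the swarm has to be delivered. In terms of the total number of convex corners, the correct factor is about $\sqrt k$ for spacious trees of bounded link diameter. For polycubes homeomorphic to a ball, no factor below order $k$ is possible.

The main open question is whether $O(\sqrt k\,D\operatorname{polylog}k)$ commands suffice in every simple polyomino. Our upper bound needs thin, well-separated corridors to hold one particle on a side segment while others keep moving. It also needs few turns to keep the random walk short. Thick regions and four-way junctions seem to call for a different method.

In terms of the diameter alone, the worst case for simple polyominoes now lies between $\Omega(D^{3/2})$ and the bound $O(kD)\subseteq O(D^3)$ of [1]. It would be interesting to know whether the lower bound is the true order.
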